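\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,comma]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\J}{\mathbb{J}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\cond}{cond}

\begin{document}
\title[Ordering correlated regressors using GSA]{Exact thresholds for ordering correlated regressors\\ using global sensitivity analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Becker, Paruolo and Saltelli proved that, in large samples, the total sensitivity index of BIC ranks true regressors above irrelevant ones when the two groups are uncorrelated. This paper removes that assumption. For every nonsingular covariance matrix, the number of irrelevant regressors that overtake a true one has an explicit bound which does not depend on the number of candidates. For every $k$ we find the exact level of correlation beyond which $k$ of them can do so. Finite-sample versions cover the Monte Carlo estimator of the index and designs with more regressors than observations.
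\end{abstract}

\maketitle

\section{Introduction}

Many model selection procedures begin by ordering the candidate regressors. Orderings have been based on marginal correlations, see \citet{FanLv}, on fits of random submodels, see \citet{MT} and \citet{TianFeng}, and on Shapley values. Correlation among regressors is a difficulty for all of them. For instance, \citet{MaTourani} show that a redundant variable can have a larger Shapley value than the relevant ones, and \citet{ZR} respond by replacing the Shapley average with a minimum, under a monotonicity condition.

Global Sensitivity Analysis (GSA) offers another ordering. \citet{BPS14}, hereafter BPS, treat the inclusion indicators of the regressors as inputs and BIC as output. They rank regressors by the total sensitivity index $S_T$ of \citet{HS}; see also the journal version, \citet{BPS21}. Theorem 5 in BPS states that this ranking separates true from irrelevant regressors in large samples, provided that every true regressor is uncorrelated with every irrelevant one. The number of regressors is fixed, and the index is computed from all submodels. BPS note that the ranking can fail under other covariance structures.

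To our knowledge, the theory for this index has remained confined to the uncorrelated case. \citet{Vannucci} recently extended the index to general learning algorithms and proved that it vanishes for irrelevant inputs when the inputs are mutually independent. Its selection behaviour under dependence is studied there by simulation.

Here we ask: ``How much correlation can the $S_T$ ordering tolerate, and how far can it fail beyond that point?'' Let $r$ be the number of true regressors, and let $\rho$ be the largest canonical correlation between true and irrelevant regressors. Let $\ell$ be the smallest increase in log residual variance caused by deleting one true regressor from the full model. We obtain three answers for the index of BPS.

First, separation holds for all designs with signal at least $\ell$ and correlation at most $\rho$ \emph{if and only if}
\begin{equation}\label{eq_intro1}
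\ell\ \ge\ \sqrt{2^{r-1}-1}\;\log\frac{1}{1-\rho^2}.
\end{equation}
The theorem of BPS is the case $\rho=0$. We find the corresponding exact threshold for each number of misplaced regressors.

Secondly, the damage is limited under any correlation. With $R^2$ the population coefficient of determination, at most
\begin{equation}\label{eq_intro2}
(2^{r-1}-1)^2\left(\frac{\log(1-\rho^2R^2)}{\ell}\right)^4
\end{equation}
irrelevant regressors fail to be ranked below all the true ones in large samples. The bound does not involve the number $p$ of candidates, and it stays finite as $\rho\to1$. As $\ell\to0$, the worst case is asymptotic to $2/\pi$ times \eqref{eq_intro2}.

Thirdly, the guarantees carry over to finite samples and to the Monte Carlo (MC) estimator used in practice. With $n$ independent Gaussian observations they allow $p$ to be almost $2n$, a range in which the $t$-ratios of the full model need not exist. Followed by one pruning step, the ordering then recovers the true model, uniformly over covariance matrices subject to bounds on $r$, $\ell$ and $R^2$.

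Section \ref{sec_problem} sets out the problem and the benchmark result. Section \ref{sec_GSA} introduces the index and its estimator. Section \ref{sec_results} states the results and Section \ref{sec_concl} discusses their scope. Appendix A proves the population bounds, Appendix B constructs designs that attain them, and Appendix C treats finite samples.

\section{Problem definition}\label{sec_problem}

This section describes the model, the features of a design that enter the results, and the way an ordering is evaluated.

\subsection{Model selection in regression}

Consider zero-mean variables with
\[
y_t=\beta'x_t+\varepsilon_t,\qquad \cov(x_t,\varepsilon_t)=0,\qquad \var(\varepsilon_t)=\sigma^2>0,\qquad t=1,\dots,n,
\]
where $x_t$ is $p\times1$ with a nonsingular covariance matrix. A \emph{design} is the covariance matrix $\Sigma$ of $(y_t,x_t')'$, which does not depend on $t$. The matrix of sample second moments is $\widehat\Sigma$. We drop $t$ from population statements.

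Let $\J=\{1,\dots,p\}$. The true regressors form the set $\T=\{j:\beta_j\neq0\}$, with $r\ge1$ elements, and the irrelevant ones form $\M=\J\setminus\T$. A submodel is a set $A\subseteq\J$; we write $A\cup i$ and $A\setminus i$ without braces. Let $\sigma_A^2$ be the residual variance in the linear projection of $y$ on $x_A$. Its sample counterpart $\widehat\sigma_A^2$ is the residual sum of squares divided by $n$. Define
\[
f(A)=\log(\sigma_A^2/\sigma^2),\qquad \Delta_i(A)=f(A\setminus i)-f(A\cup i).
\]
The function $f$ is nonincreasing, and $f(A)=0$ exactly when $A\supseteq\T$.

\subsection{Features of a design}

Let $R^2=1-\sigma^2/\var(y)$. Let $\rho$ be the largest correlation between a linear combination of $x_\T$ and one of $x_\M$, with $\rho=0$ if $\M$ is empty. We measure signal and confounding by
\begin{equation}\label{eq_ld}
\ell=\min_{j\in\T}f(\J\setminus j)>0,\qquad d=-\log(1-\rho^2R^2).
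\end{equation}
Thus $1-e^{-\ell}$ is the smallest squared partial correlation between $y$ and a true regressor, given all other regressors. Note that $d\le-\log(1-R^2)$, however strong the correlations are.

\subsection{Measures of performance}

Given scores $s_1,\dots,s_p$, call $i\in\M$ an \emph{intruder} if $s_i\ge\min_{j\in\T}s_j$. With $\kappa$ intruders, the first $r+\kappa$ regressors in the ordering contain $\T$, however ties are broken. The relative covering size $\delta$ of BPS is then at most $1+\kappa/r$. Separation means $\kappa=0$.

\subsection{Benchmark}

In this notation, Theorem 5 in BPS assumes that $p$ is fixed and $\rho=0$. It concludes that $S_{Ti}$ tends in probability to a positive constant for $i\in\T$ and to zero for $i\in\M$.

\section{GSA approach}\label{sec_GSA}

\subsection{Sensitivity measures}

Let $A$ contain each element of $\J$ independently with probability $\theta\in(0,1)$. BPS take $\theta=1/2$; the proofs below apply to any $\theta$. The symbols $\mathbb P$, $\E$ and $\V$ refer to this distribution on submodels, while $\Pr$ refers to the data and the MC draws.

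The output is $q(A)=\log\widehat\sigma_A^2+c_n|A|$, where $0\le c_n\to0$; BIC has $c_n=\log(n)/n$. Put $\widehat\Delta_i(A)=\log(\widehat\sigma^2_{A\setminus i}/\widehat\sigma^2_{A\cup i})$. Given $A\setminus i$, the output takes two values, which differ by $\widehat\Delta_i-c_n$. Hence the total sensitivity index is
\[
S_{Ti}=\frac{\E\,\V(q\mid A\setminus i)}{\V(q)}
=\frac{\theta(1-\theta)\,\E(\widehat\Delta_i-c_n)^2}{\V(q)}.
\]
Suppose that $p$ is fixed and $\widehat\Sigma\overset{p}{\to}\Sigma$, as in the time-series setting of BPS. Since $f$ is not constant, continuity gives\footnote{We do not use Lemmas 2 and 3 in BPS. Unlike the formulae printed there, \eqref{eq_limit} partials out all included regressors and squares the logarithm. This does not affect their separation result.}
\begin{equation}\label{eq_limit}
S_{Ti}\overset{p}{\to}\frac{\theta(1-\theta)}{\V(f)}\,\tau_i,\qquad \tau_i:=\E\,\Delta_i^2.
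\end{equation}

\subsection{Monte Carlo estimation}

Draw $N$ independent copies of $A$, independently of the data, and let $\E_N$ denote the average over these draws. Set $\E_\infty=\E$ and
\[
\widehat\tau_i=\E_N(\widehat\Delta_i-c_n)^2.
\]
Up to a factor common to all $i$, this is the MC estimator of BPS when $N<\infty$, and the exact index $S_{Ti}$ when $N=\infty$. The estimator requires $N(p+1)$ regressions.

\subsection{Ordering variables}

From now on, $\kappa$ and $\widehat\kappa$ are the numbers of intruders for the scores $\tau_i$ and $\widehat\tau_i$. We set $\widehat\kappa=\infty$ if a required regression fits exactly, so that the scores are undefined. The $k$-th largest of $\{\tau_i:i\in\M\}$ is $\tau_{[k]}$. The results involve the constants
\[
w=\theta^{r-1},\qquad \mu_k=\max_{0\le h\le k-1}\binom{k-1}{h}\theta^h(1-\theta)^{k-1-h}.
\]
For $\theta=1/2$ the sequence $\mu_k$ begins $1,\frac12,\frac12,\frac38,\frac38$. By the local limit theorem for the binomial distribution,
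\begin{equation}\label{eq_LLT}
\mu_k\sim(2\pi\theta(1-\theta)k)^{-1/2}\qquad\text{as }k\to\infty.
\end{equation}

\section{Results}\label{sec_results}

We first bound the number of intruders, then show that the bounds are exact, and finally turn to finite samples.

\subsection{Ordering under arbitrary correlation}

\begin{theorem}[Ordering based on $S_{Ti}$ for any covariance matrix]\label{Th_main}
For every design one has $\min_{j\in\T}\tau_j\ge w\ell^2$. For $1\le k\le p-r$ one has $\tau_{[k]}\le\mu_kd^2$ and
\begin{equation}\label{eq_gap}
\min_{j\in\T}\tau_j-\tau_{[k]}\ \ge\ G_k:=w\ell^2-(1-w)\mu_kd^2.
\end{equation}
In particular $G_k>0$ implies $\kappa<k$, and in all cases
\begin{equation}\label{eq_count}
\kappa\le\frac{(w^{-1}-1)^2}{4\theta(1-\theta)}\left(\frac d\ell\right)^4.
\end{equation}
If $p$ is fixed, $\widehat\Sigma\overset{p}{\to}\Sigma$ and $N=\infty$, then $\Pr(\widehat\kappa\le\kappa)\to1$.
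\end{theorem}

When $\rho=0$ one has $d=0$, and the first two statements together with \eqref{eq_limit} give the benchmark result. For $\theta=1/2$, the bound \eqref{eq_count} is \eqref{eq_intro2}. When $r=1$, separation holds for every covariance matrix.

Strong correlation is compatible with separation for larger $r$ as well. Take standardized regressors with a common correlation $\varrho\in[0,1)$, and fix $\beta_\T$ and $\sigma^2$. Then $R^2$ does not depend on $p$, and $\ell\ge\log(1+(1-\varrho)\min_{j\in\T}\beta_j^2/\sigma^2)$. Hence \eqref{eq_count} is bounded in $p$. By symmetry $\kappa$ is either $0$ or $p-r$, so $\kappa=0$ for all large $p$.

The theorem also shows the effect of the sampling distribution. Any design is separated once
\[
\theta^{r-1}>d^2/(d^2+\ell^2),
\]
a condition that does not involve $p$. For $r\ge2$, the choice $\theta=1-1/r$ has $w\ge1/e$ and $4\theta(1-\theta)\ge2/r$. It gives $\kappa\le\frac32r(d/\ell)^4$, with no exponential factor.

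\subsection{Exact thresholds}

Let $\mathcal D(r,\ell_0,\rho_0,R_0)$ be the class of designs, with any $p$, that have $r$ true regressors, $\ell\ge\ell_0$, $\rho\le\rho_0$ and $R^2\le R_0^2$. Put $d_0=-\log(1-\rho_0^2R_0^2)$. The value $R_0=1$ leaves $R^2$ unrestricted.

\begin{theorem}[The bounds are exact]\label{Th_sharp}
Let $r\ge2$ and $\theta\in(0,1)$.
\begin{enumerate}
\item[(i)] Let $\ell_0>0$, $\rho_0\in(0,1)$, $R_0=1$, $k\ge1$ and $p\ge r+k$. Over the designs in $\mathcal D$ with $p$ regressors,
\begin{equation}\label{eq_inf}
\inf\Big(\min_{j\in\T}\tau_j-\tau_{[k]}\Big)=w\ell_0^2-(1-w)\mu_kd_0^2.
\end{equation}
All these designs have $\kappa<k$ if and only if
\begin{equation}\label{eq_iff}
\ell_0\ \ge\ \sqrt{(\theta^{1-r}-1)\mu_k}\;\log\frac1{1-\rho_0^2}.
\end{equation}
\item[(ii)] Let $\rho_0\in(0,1]$ and $R_0\in(0,1)$. As $\ell_0\to0$,
\[
\max_{\mathcal D}\kappa\ \sim\ \frac{(w^{-1}-1)^2}{2\pi\theta(1-\theta)}\left(\frac{d_0}{\ell_0}\right)^4.
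\]
\end{enumerate}
\end{theorem}

Taking $k=1$ and $\theta=1/2$ in \eqref{eq_iff} gives \eqref{eq_intro1}. With two true regressors, it says that $\rho$ should not exceed the smaller of their two absolute partial correlations with $y$. When \eqref{eq_iff} fails, \eqref{eq_inf} is negative. By \eqref{eq_limit}, some design then has $k$ irrelevant regressors strictly above a true one with probability tending to one.

\subsection{Finite samples}

Let $\cond(\cdot)$ be the ratio of the largest to the smallest eigenvalue. Put $\eta_n=\log\cond(\Sigma^{-1/2}\widehat\Sigma\,\Sigma^{-1/2})$, with $\eta_n=\infty$ if $\widehat\Sigma$ is singular.

\begin{theorem}[Finite $n$ and $N$]\label{Th_finite}
Let $1\le k\le p-r$ and suppose $G=G_k>0$. Define
\[
H=G+\mu_kd^2,\qquad \epsilon=\frac{G}{32H^{3/4}},\qquad
\alpha_N=p\exp\left(-\frac{NG^2}{32(\ell+d)^2H}\right),
\]
with $\alpha_\infty=0$, and assume $c_n<\epsilon^2$.
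\begin{enumerate}
\item[(i)] For any distribution of the data,
$\Pr(\widehat\kappa\ge k)\le\alpha_N+\Pr(\eta_n>2\epsilon)$.
\item[(ii)] If the vectors $(y_t,x_t')'$ are i.i.d.\ Gaussian, then for every integer $0\le u\le n-2$,
\[
\Pr(\widehat\kappa\ge k)\le\alpha_N+N\,\mathbb P(|A|>u)+3p\,e^{-(n-u-1)\epsilon^2/4},
\]
where $\infty\cdot0=0$.
\end{enumerate}
\end{theorem}

Part (i) allows serial dependence, lagged dependent variables and growing $p$, as long as $\eta_n$ is small. Part (ii) involves no eigenvalue of $\Sigma$. It covers the exact index when $p\le n-2$, by taking $u=p$. For the MC estimator it only needs the \emph{sampled} models to have fewer than $n-1$ regressors.

To read off orders of magnitude, choose $k$ with $\mu_kd^2\le w\ell^2/2$. Then $G\ge w\ell^2/2$ and $w\ell^2\le H\le3w\ell^2/2$, so that
\begin{equation}\label{eq_rates}
\epsilon^2\ge\frac{\sqrt w\,\ell}{96^2},\qquad \frac{G^2}{H}\ge\frac{w\ell^2}{6}.
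\end{equation}
For BIC, the first and last terms in part (ii) are thus small once $N$ is a large multiple of $w^{-1}(1+d/\ell)^2\log p$ and $n-u$ is a large multiple of $w^{-1/2}\ell^{-1}\log(np)$.

\subsection{Recovering the true model}

A bounded number of intruders can be removed in a second step, in the spirit of \citet{WR} and of the `skipping' step of BPS. Consider the following algorithm.
\begin{enumerate}
\item Compute the scores $\widehat\tau_i$ from $N$ draws.
\item Let $\widehat A$ consist of the $L=\min(p,\lceil n^{1/4}\rceil)$ regressors with the highest scores.
\item Select $\widehat\T=\{i\in\widehat A:\widehat\Delta_i(\widehat A)>n^{-1/2}\}$.
\end{enumerate}

\begin{corollary}[Uniformly consistent selection]\label{Cor}
Fix $\theta,c,R_0\in(0,1)$, $r_0\ge1$ and $\ell_0>0$. Let the data be i.i.d.\ Gaussian, and let $N/\log n\to\infty$ and $\log N=o(n)$. Then $\Pr(\widehat\T=\T)\to1$, uniformly over all designs with $p\le cn/\theta$, $r\le r_0$, $\ell\ge\ell_0$ and $R^2\le R_0^2$.
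\end{corollary}

The algorithm does not use $r_0$, $\ell_0$ or $R_0$. With $\theta=1/2$ it allows $p/n$ to approach any constant below 2, and a smaller $\theta$ accommodates any fixed ratio.

\section{Conclusions}\label{sec_concl}

Orthogonality between true and irrelevant regressors is not needed for the $S_T$ ordering. Separation persists up to the threshold \eqref{eq_intro1}. Beyond it, the worst-case number of intruders grows at the thresholds \eqref{eq_iff}, and it stays bounded however many candidates are added. The index is therefore a valid screening device under arbitrary correlation.

The thresholds are exact for classes of designs, and an individual design may do much better, as the equicorrelated example shows. When $R^2$ is also restricted, exactness is proved only as $\ell_0\to0$. The finite-sample constants have not been optimized, and the results for $p>n$ require independent Gaussian observations.

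\section*{Appendix A: Properties of orderings under correlation}

Lemma \ref{L_range} limits the gain in fit that all irrelevant regressors can produce together. Lemma \ref{L_share} limits how much of this gain can be credited to each of $k$ of them. Lemma \ref{L_compare} shows that a true regressor beats every irrelevant one on the submodels that contain the other true regressors. Theorem \ref{Th_main} follows by combining the three.

\begin{lemma}[Joint gain from the irrelevant regressors]\label{L_range}
For every $B\subseteq\T$ one has $f(B)-f(B\cup\M)\le d$.
\end{lemma}

\begin{proof}
Let $m=\beta'x$, and let $v_A=\sigma_A^2-\sigma^2$ be the residual variance of $m$ given $x_A$. For any vector $b$, the variable $m-b'x_B$ is a linear combination of $x_\T$. By the definition of $\rho$,
\[
\min_c\var(m-b'x_B-c'x_\M)\ge(1-\rho^2)\var(m-b'x_B)\ge(1-\rho^2)v_B.
\]
Minimizing over $b$ gives $v_{B\cup\M}\ge(1-\rho^2)v_B$. Since $v_B\le\var(m)$,
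\[
\frac{\sigma^2_{B\cup\M}}{\sigma_B^2}\ge1-\rho^2\frac{v_B}{\sigma^2+v_B}\ge1-\rho^2R^2.\qedhere
\]
\end{proof}

The next lemma is a real-valued form of the classical fact that majority has the largest total influence among monotone Boolean functions, see \citet[Chapter 2]{ODonnell}.

\begin{lemma}[Sharing a gain among $k$ regressors]\label{L_share}
Let $I$ have $k$ elements, and let $\varphi$ be a nonincreasing function on its subsets with $\varphi(\varnothing)-\varphi(I)\le d$. Let $C$ contain each element of $I$ independently with probability $\theta$. Then
\[
\frac1k\sum_{i\in I}\E\big(\varphi(C\setminus i)-\varphi(C\cup i)\big)^2\le\mu_kd^2.
\]
Moreover $\mu_k^2\le1/(4\theta(1-\theta)k)$.
\end{lemma}

\begin{proof}
Let $\bar\varphi_h$ be the average of $\varphi$ over sets of size $h$; it is nonincreasing in $h$. Let $b_h=\binom{k-1}h\theta^h(1-\theta)^{k-1-h}$. Choose $i$ uniformly in $I$, independently of $C$. The event $|C\setminus i|=h$ has probability $b_h$. Given this event, $C\setminus i$ and $C\cup i$ are uniform among the sets of size $h$ and $h+1$ respectively. Hence
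\[
\frac1k\sum_{i\in I}\E\big(\varphi(C\setminus i)-\varphi(C\cup i)\big)
=\sum_{h=0}^{k-1}b_h(\bar\varphi_h-\bar\varphi_{h+1})\le\mu_kd.
\]
Each difference on the left lies in $[0,d]$, which proves the first claim.

Next, the covariance of $|C|$ and $1(|C|>h)$ equals $k\theta(1-\theta)b_h$. By the Cauchy--Schwarz inequality it is at most $\frac12\sqrt{k\theta(1-\theta)}$. This proves the second claim.
\end{proof}

For $j\in\T$, let $E_j$ be the event $\T\setminus j\subseteq A$, which has probability $w$. For $C\subseteq\M$ define
\[
g_j(C)=f((\T\setminus j)\cup C)-f(\J\setminus j)+\ell,\qquad U_j=1(E_j)\,g_j(A\cap\M)^2.
\]
We work with $U_j$ in place of $\Delta_j^2$ because it has an upper bound in terms of $\ell$ and $d$, which is needed in Appendix C.

\begin{lemma}[A true regressor against an irrelevant one]\label{L_compare}
For $j\in\T$ one has $\ell^21(E_j)\le U_j\le\min\{\Delta_j^2,(\ell+d)^2\}$. For every $i\in\M$,
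\[
\E\,U_j-\E\big(1(E_j)\Delta_i^2\big)\ge w\ell^2.
\]
\end{lemma}

\begin{proof}
Monotonicity of $f$ and Lemma \ref{L_range} give $\ell\le g_j\le\ell+d$. Write $C=A\cap\M$. On $E_j$ one has $f(A\cup j)=0$, so $\Delta_j=f((\T\setminus j)\cup C)$. This is at least $g_j(C)$ by \eqref{eq_ld}, which proves the bounds on $U_j$.

Put $g^-=g_j(C\setminus i)$ and $g^+=g_j(C\cup i)$, so that $g^-\ge g^+\ge\ell$. On $E_j$, one has $\Delta_i=0$ if $j\in A$, and $\Delta_i=g^--g^+$ otherwise. Condition on $E_j$ and on $C\setminus i$, and average over the inclusion of $i$ and $j$. The conditional mean of $U_j-\Delta_i^2$ is
\[
(1-\theta)(g^-)^2+\theta(g^+)^2-(1-\theta)(g^--g^+)^2
=(g^+)^2+2(1-\theta)g^+(g^--g^+),
\]
which is at least $\ell^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Th_main}]
Lemma \ref{L_compare} gives $\tau_j\ge\E U_j\ge w\ell^2$ for $j\in\T$. Let $I$ consist of $k$ irrelevant regressors with the largest $\tau_i$. Condition on $A\setminus I$, which determines $B=A\cap\T$. As a function of $A\cap I$, $f(A)$ is nonincreasing and lies between $f(B\cup\M)$ and $f(B)$. Lemmas \ref{L_range} and \ref{L_share} yield
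\begin{equation}\label{eq_cond}
\frac1k\sum_{i\in I}\E(\Delta_i^2\mid A\setminus I)\le\mu_kd^2.
\end{equation}
Taking expectations shows that $\tau_{[k]}\le\mu_kd^2$.

The event $E_j$ is determined by $A\setminus I$. Use Lemma \ref{L_compare} on $E_j$ and \eqref{eq_cond} on its complement. For every $j\in\T$ this gives
\begin{equation}\label{eq_U}
\tau_{[k]}\le\frac1k\sum_{i\in I}\tau_i\le\E U_j-w\ell^2+(1-w)\mu_kd^2=\E U_j-G_k,
\end{equation}
and \eqref{eq_gap} follows.

If $\kappa\ge k$, the left side of \eqref{eq_gap} is nonpositive, so $G_k\le0$. When $\kappa\ge1$, take $k=\kappa$ and apply the bound on $\mu_k$ in Lemma \ref{L_share} to obtain \eqref{eq_count}. Finally, by \eqref{eq_limit}, each strict inequality $\tau_i<\tau_j$ holds for the indices $S_{Ti}$ and $S_{Tj}$ with probability tending to one.
\end{proof}

\section*{Appendix B: Least favourable designs}

In the designs below, one true regressor is useful only when all the other true regressors are present. The irrelevant regressors reveal a noisy copy of the regression function, but only when enough of them are included. The latter device is a Gaussian adaptation of the threshold scheme of \citet{Shamir}. Throughout, $F(z)=\log(1+1/z)$.

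\begin{lemma}[A design with $k$ competing regressors]\label{L_design}
Let $r\ge2$, $k\ge1$, $\ell_0>0$ and $\rho_0,R_0\in(0,1)$. Put
\[
a_0=R_0^{-2}-1,\qquad a_1=\frac{a_0}{1-\rho_0^2},\qquad \omega=\frac1{e^{\ell_0}-1}-a_1,
\]
assume $\omega>0$, and let $\ell_1=F(a_0+\omega)$. For every $p\ge r+k$ there are designs in $\mathcal D(r,\ell_0,\rho_0,R_0)$ with $p$ regressors, indexed by $K\to\infty$, such that
\[
\limsup_{K\to\infty}\Big(\min_{j\in\T}\tau_j-\tau_{[k]}\Big)\le w\ell_1^2-(1-w)\mu_kd_0^2.
\]
\end{lemma}

\begin{proof}
It suffices to take $p=r+k$, since further regressors independent of everything else change neither $f$ nor $\rho$. Let $h_*$ attain the maximum in the definition of $\mu_k$. Take independent centred Gaussian variables with
\begin{gather*}
\var(m)=1/a_0,\qquad \var(x_j)=K\quad(1<j<r),\\
\var(x_r)=1/\omega,\qquad \var(\xi_0)=1/(a_1-a_0),
\end{gather*}
and further independent standard Gaussian variables $\varepsilon$, $\xi_1,\dots,\xi_{h_*}$, $\zeta_1,\dots,\zeta_k$. Set $y=m+\varepsilon$ and
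\[
x_1=m-\sum_{j=2}^rx_j,\qquad
x_{r+i}=m+\xi_0+K\sum_{h=1}^{h_*}i^h\xi_h+K^{-1}\zeta_i\quad(1\le i\le k).
\]
The regressors have a nonsingular covariance matrix, and $y=x_1+\dots+x_r+\varepsilon$. Thus $\T=\{1,\dots,r\}$ and $R^2=R_0^2$.

Each irrelevant regressor is $m+\xi_0$ plus a term independent of $(x_\T,\xi_0)$, and $\xi_0$ is independent of $x_\T$. Hence $\rho^2$ is at most the squared correlation between $m$ and $m+\xi_0$, which is $1-a_0/a_1=\rho_0^2$.

We next compute $f$. Let $B\subsetneq\T$ and $C\subseteq\M$. If $1\notin B$, then $x_B$ is independent of $(m,x_\M)$. If $1\in B$, it supplies the measurement $m-\sum_{j\in\T\setminus B}x_j$, together with variables independent of this measurement and of $(m,x_\M)$. Precisions of independent Gaussian measurements add, so
\begin{equation}\label{eq_fPQ}
f(B\cup C)=F\big(a_0+P(B)+Q(C)\big),\qquad
P(B)=\frac{1(1\in B)}{\sum_{j\in\T\setminus B}\var(x_j)}.
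\end{equation}
Here $Q(\varnothing)=0$. For nonempty $C$, $1/Q(C)$ is the error variance of the best linear unbiased estimator of $m$ based on $x_C$:
\[
\frac1{Q(C)}=\frac1{a_1-a_0}+\min_{\sum c_i=1}
\Big\{K^2\sum_{h=1}^{h_*}\Big(\sum_ic_ii^h\Big)^2+K^{-2}\sum_ic_i^2\Big\},
\]
where the sums over $i$ run over $r+i\in C$.

If $|C|>h_*$, the Vandermonde system $\sum c_i=1$, $\sum c_ii^h=0$ for $1\le h\le h_*$ has a solution, so the minimum tends to $0$. If $1\le|C|\le h_*$, the vectors $(i,\dots,i^{h_*})$ are linearly independent, so the minimum tends to $\infty$. Therefore
\begin{equation}\label{eq_Q}
0\le Q(C)\le a_1-a_0,\qquad Q(C)\to(a_1-a_0)\,1(|C|>h_*).
\end{equation}
Moreover $P(\T\setminus r)=\omega$, while $P(B)\to0$ for every other $B\subsetneq\T$.

By \eqref{eq_fPQ} and \eqref{eq_Q}, $f(\J\setminus r)\ge F(a_1+\omega)=\ell_0$. For $j<r$ one has $f(\J\setminus j)\to F(a_1)>\ell_0$, because $k>h_*$. So the design belongs to $\mathcal D$ for large $K$.

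On $E_r$ one has $\Delta_r\le F(a_0+\omega)=\ell_1$. Outside $E_r$, $f(A)$ tends to $F(a_1)$ if $|A\cap\M|>h_*$, and to $F(a_0)$ otherwise. Note that $F(a_0)-F(a_1)=d_0$. Hence, outside $E_r$,
\[
\Delta_r\to0,\qquad \Delta_i\to d_0\,1\big(|(A\cap\M)\setminus i|=h_*\big)\quad(i\in\M).
\]
It follows that $\limsup\tau_r\le w\ell_1^2$, and that $\liminf\tau_i\ge(1-w)\mu_kd_0^2$ for each of the $k$ irrelevant regressors.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Th_sharp}]
(i) Every design in the class has $R^2<1$, and hence $d<d_0$. Since $w<1$, Theorem \ref{Th_main} shows that its gap $\min_{j\in\T}\tau_j-\tau_{[k]}$ is strictly larger than the right side of \eqref{eq_inf}. In particular \eqref{eq_iff} implies $\kappa<k$, also in the case of equality.

For the converse, apply Lemma \ref{L_design} and let its parameter $R_0$ tend to 1. Then $a_0$ and $a_1$ tend to $0$, so $\omega>0$ eventually and $\ell_1\to\ell_0$. This proves \eqref{eq_inf}. If \eqref{eq_iff} fails, the infimum is negative, and some design has $\kappa\ge k$.

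(ii) By Theorem \ref{Th_main}, $\kappa=k\ge1$ requires $\mu_k\ge w\ell_0^2/((1-w)d_0^2)$. Together with \eqref{eq_LLT}, this gives the asymptotic upper bound.

For the lower bound, suppose first that $\rho_0<1$. As $\ell_0\to0$, one has $\omega\to\infty$ with $a_0,a_1$ fixed, so $\ell_1/\ell_0=F(a_0+\omega)/F(a_1+\omega)\to1$. Lemma \ref{L_design} provides a design with $\kappa\ge k$ whenever $\mu_k>w\ell_1^2/((1-w)d_0^2)$. Since $\ell_1$ does not depend on $k$, \eqref{eq_LLT} gives the matching lower bound. For $\rho_0=1$, apply this bound to the subclasses with $\rho\le\rho_0'<1$, and then let $\rho_0'\to1$.
\end{proof}

The exponential factor in \eqref{eq_intro1} is also present without near-collinearity. Take orthonormal true regressors, $\sigma^2=1$, $\beta_1=K^2$, $\beta_j=K$ for $1<j<r$, and $\beta_r^2=e^{\ell_0}-1$. Add one irrelevant regressor, with correlation $\rho_0$ with $x_1$ and zero with the others. As $K\to\infty$, one finds $\tau_r\to w\ell_0^2$ and $\tau_{r+1}\to(1-\theta)\log^2(1-\rho_0^2)$. For $\theta=1/2$, separation thus fails for large $K$ whenever $\ell_0^2<2^{r-2}\log^2(1-\rho_0^2)$.

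\section*{Appendix C: Finite-sample properties}

We measure estimation error on the square-root scale, by
\[
e_i(A)=\big|\widehat\Delta_i(A)^{1/2}-\Delta_i(A)^{1/2}\big|.
\]
Lemmas \ref{L_two} and \ref{L_error} bound this error in a way that does not depend on the design. Theorem \ref{Th_finite} and Corollary \ref{Cor} are then deduced.

\begin{lemma}[Perturbation of a correlation]\label{L_two}
For a positive definite $2\times2$ matrix $S$ with correlation $\varrho$, let $\Lambda(S)=-\log(1-\varrho^2)$. Let $\widehat S$ be another such matrix, and let $\chi=\cond(S^{-1/2}\widehat SS^{-1/2})$. Then
\[
\big|\Lambda(\widehat S)^{1/2}-\Lambda(S)^{1/2}\big|^2\le\log\frac{(1+\chi)^2}{4\chi}\le\frac14\log^2\chi.
\]
\end{lemma}

\begin{proof}
Let $z=\operatorname{artanh}|\varrho|$, and define $\widehat z$ in the same way from $\widehat S$. A $2\times2$ matrix with condition number $c$ has $4\det/\operatorname{tr}^2=4c/(1+c)^2$, which decreases in $c\ge1$. Among the matrices $DSD$ with $D$ positive and diagonal, this ratio is largest when the two diagonal entries agree. Hence
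\[
\min_D\cond(DSD)=\frac{1+|\varrho|}{1-|\varrho|}=e^{2z}.
\]
For some $\lambda>0$ one has $\lambda S\preceq\widehat S\preceq\lambda\chi S$. The condition numbers of $DSD$ and $D\widehat SD$ therefore differ by a factor of at most $\chi$, and $|\widehat z-z|\le\frac12\log\chi$.

Now $\Lambda(S)^{1/2}=\psi(z)$, where $\psi(z)=(2\log\cosh z)^{1/2}$ is increasing. The ratio $\psi(z)^2/z^2=2\int_0^1z^{-1}\tanh(tz)\,dt$ is nonincreasing in $z$ and at most 1. So $\psi$ is subadditive and $\psi(z)\le z$. It follows that
\[
|\psi(\widehat z)-\psi(z)|\le\psi(\tfrac12\log\chi)\le\tfrac12\log\chi,
\]
and squaring gives the claim.
\end{proof}

\begin{lemma}[Error in one submodel]\label{L_error}
If $\eta_n<\infty$, then $e_i(A)\le\eta_n/2$ for all $i$ and $A$. If the data are i.i.d.\ Gaussian and $\nu=n-|A\setminus i|\ge2$, then
\[
\Pr(e_i(A)^2>t)\le e^{-(\nu-1)t/2},\qquad t\ge0.
\]
\end{lemma}

\begin{proof}
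Let $S$ and $\widehat S$ be the population and sample partial covariance matrices of $(y,x_i)$ given $x_{A\setminus i}$. Then $\Delta_i(A)=\Lambda(S)$ and $\widehat\Delta_i(A)=\Lambda(\widehat S)$. The quadratic forms of $S$ and $\widehat S$ are partial minima of those of $\Sigma$ and $\widehat\Sigma$. Any inequality $\lambda\Sigma\preceq\widehat\Sigma\preceq\lambda'\Sigma$ thus passes to $S$ and $\widehat S$. Hence $\log\chi\le\eta_n$, and Lemma \ref{L_two} gives the first claim.

In the Gaussian case, $nS^{-1/2}\widehat SS^{-1/2}$ is Wishart with $\nu$ degrees of freedom and identity scale. Its eigenvalues $\lambda_1>\lambda_2$ have density proportional to
\[
(\lambda_1\lambda_2)^{(\nu-3)/2}(\lambda_1-\lambda_2)e^{-(\lambda_1+\lambda_2)/2};
\]
see \citet[Chapters 4, 7 and 13]{Anderson}. Therefore $s=(\lambda_1-\lambda_2)/(\lambda_1+\lambda_2)$ has density proportional to $s(1-s^2)^{(\nu-3)/2}$ on $(0,1)$. The variable $1-s^2=4\chi/(1+\chi)^2$, which is the sphericity criterion of \citet{Mauchly}, then has distribution function $v\mapsto v^{(\nu-1)/2}$. Lemma \ref{L_two} gives the second claim.
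\end{proof}

\begin{proof}[Proof of Theorem \ref{Th_finite}]
Put $t=\tau_{[k]}$ and $b=(\ell+d)^2$. Theorem \ref{Th_main} gives $t+G\le H$. Let $\M'$ be obtained from $\M$ by removing $k-1$ elements with the largest $\tau_i$.

We first control the MC error. For $j\in\T$, the variable $U_j$ lies in $[0,b]$ and has mean at least $t+G$, by \eqref{eq_U}. The multiplicative Chernoff bound gives
\[
\Pr\big(\E_NU_j<t+\tfrac34G\big)\le\exp\left(-\frac{N(G/4)^2}{2b(t+G)}\right).
\]
For $i\in\M'$, the variable $\Delta_i^2$ lies in $[0,b]$ by Lemma \ref{L_range}. Its mean is at most $t$, so its variance is at most $bt$. Bernstein's inequality gives
\[
\Pr\big(\E_N\Delta_i^2>t+\tfrac14G\big)\le\exp\left(-\frac{N(G/4)^2}{2b(t+G/12)}\right).
\]
Each bound is at most $\alpha_N/p$, and for $N=\infty$ these events do not occur. Recall that $\Delta_j^2\ge U_j$. With probability at least $1-\alpha_N$ one therefore has, for all $j\in\T$ and $i\in\M'$,
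\begin{equation}\label{eq_roots}
(\E_N\Delta_j^2)^{1/4}-(\E_N\Delta_i^2)^{1/4}
\ge(t+\tfrac34G)^{1/4}-(t+\tfrac14G)^{1/4}\ge\frac{G}{8H^{3/4}}=4\epsilon.
\end{equation}

We next control the error due to the data. Let $W_i=(\E_Ne_i^4)^{1/4}$. One has
\[
\big|\,|\widehat\Delta_i-c_n|^{1/2}-\Delta_i^{1/2}\big|\le\sqrt{c_n}+e_i.
\]
Minkowski's inequality in $L^4$ then gives
\[
\big|\widehat\tau_i^{1/4}-(\E_N\Delta_i^2)^{1/4}\big|\le\sqrt{c_n}+W_i.
\]
If $\max_iW_i\le\epsilon$, the right side is smaller than $2\epsilon$. Under \eqref{eq_roots}, no element of $\M'$ is then an intruder, so $\widehat\kappa<k$. Part (i) follows from the first claim of Lemma \ref{L_error}.

For part (ii), all sampled models have size at most $u$, except with probability at most $N\,\mathbb P(|A|>u)$. Condition on such draws; the scores are then defined almost surely. By Lemma \ref{L_error}, each $Z(A)=(n-u-1)e_i(A)^2/2$ is stochastically dominated by a standard exponential variable. The mean of $\cosh(Z(A)/2)$ is thus at most $4/3$. The function $v\mapsto\cosh(\sqrt v/2)$ is convex, so Jensen's inequality gives
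\[
\cosh\big((n-u-1)W_i^2/4\big)=\cosh\big(\tfrac12(\E_NZ^2)^{1/2}\big)\le\E_N\cosh(Z/2).
\]
By Markov's inequality, the conditional probability that $W_i>\epsilon$ is at most $\frac83e^{-(n-u-1)\epsilon^2/4}$. A union bound over $i$ completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{Cor}]
Fix $k$ so large that $\mu_k\log^2(1-R_0^2)\le\theta^{r_0-1}\ell_0^2/2$, and let $n^{1/4}\ge r_0+k$. If $p<r+k$, then $\widehat A=\J\supseteq\T$. Otherwise, apply Theorem \ref{Th_finite}(ii) with $u=\lfloor(1+c)n/2\rfloor$.

By \eqref{eq_rates}, both $\epsilon$ and $G^2/((\ell+d)^2H)$ are bounded away from zero over the class. So $c_n<\epsilon^2$ for large $n$, and the first and third terms of the bound tend to zero uniformly. Since $\E|A|\le cn$ and $p\le n/\theta$, Hoeffding's inequality shows that $\mathbb P(|A|>u)$ decays exponentially in $n$. The second term therefore tends to zero as well. As $L\ge r+k$, we conclude that $\Pr(\T\subseteq\widehat A)\to1$ uniformly.

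By Lemma \ref{L_error}, the probability that $e_i(A)>n^{-1/4}$ for some $A$ of size $L$ and some $i\in A$ is at most
\[
Lp^L\exp\big(-(n-L)n^{-1/2}/2\big).
\]
This tends to zero because $L\log p=O(n^{1/4}\log n)$. Suppose that no such pair exists and that $\T\subseteq\widehat A$. An irrelevant $i\in\widehat A$ has $\Delta_i(\widehat A)=0$, so $\widehat\Delta_i(\widehat A)\le n^{-1/2}$ and it is removed. A true $j$ has $\Delta_j(\widehat A)=f(\widehat A\setminus j)\ge\ell_0$, so it is retained once $\sqrt{\ell_0}>2n^{-1/4}$. Hence $\widehat\T=\T$.
\end{proof}

\end{document}
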